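# A Square-Root Law for Signal-Blind Measure-Transformed Tests in Independent Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the measure-transformed Gaussian quasi likelihood ratio test (MT-GQLRT) can gain from the best *signal-blind* transform. Such a transform weights each snapshot by an arbitrary function of its component orthogonal to the signal. We consider weak signals at $p$ equal-gain sensors whose noises are i.i.d. and circular, with a smooth log-density. Efficiency is measured against the test that applies the noise score function at each sensor. If the noise has a finite fourth moment, the best efficiency as $p\to\infty$ is, up to absolute constants, the square root of the efficiency of the untransformed Gaussian test. This holds for detection and for classification of collinear signals. If the noise has tail index $\nu<2$, the best efficiencies have orders $p^{-\kappa}$ and $p^{-\kappa/2}$, respectively, where $\kappa=\min\{1,2/\nu-1\}$. In detection, adapting the weights, the beamformer and the threshold to all the signal-free data gains only a logarithmic factor.

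## I. Introduction

The Gaussian quasi likelihood ratio test (GQLRT) is simple, but it is inefficient in impulsive noise. Halay, Todros and Hero [1] proposed to apply it after reweighting the distribution of the data by a non-negative *MT-function*. In both of their applications, the weight of a snapshot depends only on its component orthogonal to the signal. We call such MT-functions signal-blind. They let the signal enter the transformed mean and covariance in a known way, whatever the noise distribution. In spherical noise, the simulations in [1] show that a one-parameter family of these functions recovers much of the loss of the GQLRT.

In spherical noise an impulse strikes all sensors together. The other classical model has independent sensor noises. There, the standard weak-signal receiver applies a nonlinearity to each sensor before beamforming [4]. We ask how close to this receiver one can come by weighting whole snapshots, when every signal-blind MT-function is allowed and the noise law is known.

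The closest earlier result is [2, Prop. 3], which characterizes when a measure-transformed estimator attains the Cramér–Rao bound. It does not quantify the loss when the condition fails, and the MT-functions in [1]–[3] are optimized within parametric families. In robust statistics, downweighting whole observations is known to break down under independent contamination of the coordinates [5]. An efficiency loss that grows with dimension is reported in [6] for density power divergence estimators. We know of no earlier efficiency bound that is sharp over all signal-blind weightings in independent sensor noise.

Under conditions A-1 to A-3 below, we obtain the following large-array efficiencies. Here $\gamma\ge1$ is the product of the variance and the Fisher information of the sensor noise, and $\kappa=\min\{1,2/\nu-1\}$.

| Test | Finite variance | Tail index $0<\nu<2$ |
|---|---|---|
| Detection, GQLRT | $\gamma^{-2}$ (if the fourth moment is finite) | – |
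| Detection, best signal-blind MT-GQLRT | $\asymp\gamma^{-1}$ | $\asymp p^{-\kappa}$ |
| Detection, best adaptive signal-blind weighting | $\asymp\gamma^{-1}\log(1+\gamma)$ | $\asymp p^{-\kappa}\log p$ |
| Classification, GQLRT | $\gamma^{-1}$ | – |
| Classification, best signal-blind MT-GQLRT | $\asymp\gamma^{-1/2}$ | $\asymp p^{-\kappa/2}$ |

Thus, with a finite fourth moment, the best transform recovers half of the GQLRT's loss in decibels, up to an additive constant. With tail index below two, the loss grows as a power of the array size, and the exponent has a transition at $\nu=1$. In all these statements the number of snapshots tends to infinity before the number of sensors. MT-functions that are not signal-blind are not covered.

The proofs use several classical ideas: inverse-variance weighting [9], Pitman's conditioning on the shift-invariant part of the data [7], the Hellinger method for posterior normality [8], and Fourier bounds on concentration [10]. The main work is to obtain bounds that hold uniformly over weights and beamformers, including weights supported on rare events.

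Section II sets up the problem. Section III treats detection, and Section IV treats Bayesian classification. Section V gives examples, including a bound in the spherical model of [1], and Section VI concludes. Proofs are collected in the Appendix.

## II. Preliminaries

### A. Problem formulation

We observe i.i.d. snapshots $\mathbf X_1,\dots,\mathbf X_N\in\mathbb C^p$ and test

$$H_0:\mathbf X_n=\mathbf W_n,\qquad H_1:\mathbf X_n=S_n\mathbf a+\mathbf W_n,\tag{1}$$

where $\mathbf a$ is a known unit vector. The signal is independent of the noise. It is weak in the sense that $S_n=\sigma_NS_n'$ with $\sigma_N^2=\theta/\sqrt N$, where $S'_n$ has a fixed bounded distribution with mean zero and variance one. The vector $\mathbf Y=(\mathbf I-\mathbf a\mathbf a^H)\mathbf X$ contains no signal.

Except in Section V-B, we assume the following.

- **A-1)** All entries of $\mathbf a$ have modulus $p^{-1/2}$. The entries $W_i$ of $\mathbf W$ are i.i.d., with a circularly symmetric density $f>0$ that does not depend on $p$.
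- **A-2)** The function $\log f$ is $C^3$ on $\mathbb C\cong\mathbb R^2$, with bounded second and third derivatives.
- **A-3)** $\mathrm E|W_1|^\delta<\infty$ for some $\delta>0$.

Finite Gaussian scale mixtures and all $t$-distributions qualify as sensor noise. After a phase rotation at each sensor, we may take $\mathbf a=p^{-1/2}(1,\dots,1)^T$.

Define the complex-valued score $g\triangleq-\frac12\nabla\log f$, and scale the data so that $\mathrm E|g(W_1)|^2=1$. In these units, put $\gamma\triangleq\mathrm E|W_1|^2$. Integration by parts and circular symmetry give

$$\mathrm E[\nabla^2\log f(W_1)]=-2\mathbf I_2,\qquad \mathrm E|W_1-g(W_1)|^2=\gamma-1\quad\text{if }\gamma<\infty.\tag{2}$$

### B. Review of the MT-GQLRT

The MT-GQLRT [1] averages a Gaussian log-likelihood ratio over the snapshots, with weights proportional to $u(\mathbf X_n)$. The two Gaussian laws have the means and covariances of the $u$-weighted distributions under $H_0$ and $H_1$.

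**Definition 1.** *A signal-blind MT-function is a function $u\ge0$ of $\mathbf Y$ with $\mathrm Eu>0$ and $\mathrm E[u^2(1+\|\mathbf W\|^4)]<\infty$. A beamformer is a map $L(\mathbf x)=\mathbf w^H\mathbf x+b$ with $\mathbf w^H\mathbf a=1$. We write $L_0(\mathbf x)=\mathbf a^H\mathbf x$.*

The moment condition is that of [1, Thm. 1]. Let $\boldsymbol\mu$ and $\boldsymbol\Sigma$ be the transformed mean and covariance of the noise. The signal leaves $\boldsymbol\mu$ unchanged and adds $\sigma_N^2\mathbf a\mathbf a^H$ to $\boldsymbol\Sigma$. The MT-GQLRT therefore thresholds

$$T_{u,L}=\frac{\sum_nu(\mathbf Y_n)|L(\mathbf X_n)|^2}{\sum_nu(\mathbf Y_n)}\quad\text{with}\quad L(\mathbf x)=L_u(\mathbf x)\triangleq\frac{\mathbf a^H\boldsymbol\Sigma^{-1}(\mathbf x-\boldsymbol\mu)}{\mathbf a^H\boldsymbol\Sigma^{-1}\mathbf a}.\tag{3}$$

For any $L$, the signal shifts $T_{u,L}$ by $\sigma_N^2+o_P(N^{-1/2})$. By the central limit theorem, the limiting power at size $\alpha$ is $Q(Q^{-1}(\alpha)-\theta\sqrt{\mathcal E})$. Here $Q$ is the standard normal tail, and the *efficacy* is

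$$\mathcal E(u,L)=\frac{(\mathrm Eu)^2}{\mathrm E[u^2(|L(\mathbf W)|^2-\eta)^2]},\qquad \eta=\frac{\mathrm E[u|L(\mathbf W)|^2]}{\mathrm Eu}.\tag{4}$$

In the weak-signal limit, the sample size needed for a given power is inversely proportional to the efficacy. The GQLRT has $u=1$ and $L=L_0$. Its efficacy tends to $\gamma^{-2}$ as $p\to\infty$ if $\mathrm E|W_1|^4<\infty$.

Our benchmark is the score detector $\sum_n|\xi(\mathbf X_n)|^2$, where

$$\xi(\mathbf x)\triangleq p^{-1/2}\sum_{i=1}^pg(x_i).$$

With $t=s/\sqrt p$, equation (2) gives

$$\mathrm E|\xi(\mathbf W+s\mathbf a)|^2=(p-1)|\mathrm Eg(W_1+t)|^2+\mathrm E|g(W_1+t)|^2=1+(1+O(1/p))|s|^2+o(|s|^2).$$

Also $\operatorname{var}|\xi(\mathbf W)|^2\to1$, so the efficacy of this detector tends to one. In our units, a large-array efficacy is therefore an efficiency relative to the score detector. The loss relative to the likelihood ratio test is at least as large.

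## III. Limits of Signal-Blind Detection

Define

$$F_p\triangleq\sup_{u,L}\mathcal E(u,L),\qquad A_p\triangleq\sup_L\mathrm E\left[\frac1{\operatorname{var}(|L(\mathbf W)|^2\mid\mathbf Y)}\right].\tag{5}$$

The first supremum does not require $L=L_u$, so upper bounds on $F_p$ also cover mismatched beamformers. Our lower bounds on $F_p$ use only MT-GQLRTs, that is, pairs $(u,L_u)$.

### A. The power envelope of adaptive weighting

The training-free detector of [1] tunes its weights on $\mathbf Y_1,\dots,\mathbf Y_N$. Its scale-invariant version also lets the threshold depend on these vectors. Both belong to the following class.

**Definition 2.** *An adaptive signal-blind detector decides $H_1$ when*

$$\sum_{n=1}^N\varphi_n|L(\mathbf X_n)|^2>t.\tag{6}$$

*The real weights $\varphi_n$, the beamformer $L$ and the threshold $t$ may be arbitrary measurable functions of $N$, of $\mathbf Y_1,\dots,\mathbf Y_N$, and of training data independent of the test sequence.*

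The weights may be negative, and the statistic need not be asymptotically normal.

**Theorem 1** (Power envelope). *Assume A-1 to A-3, and fix a sufficiently large $p$ and $\alpha\in(0,1)$. Among adaptive signal-blind detectors of asymptotic size at most $\alpha$, the supremum of the limit superior of the power as $N\to\infty$ is*

$$Q\big(Q^{-1}(\alpha)-\theta\sqrt{A_p}\big).$$

*[Proved in Appendix B]*

### B. Noise with finite variance

**Theorem 2** (Square-root law). *Assume A-1, A-2 and $\gamma<\infty$. Then*

$$\frac2{5\gamma}\le\liminf_{p\to\infty}F_p\le\limsup_{p\to\infty}F_p\le\frac5\gamma,\tag{7}$$

*and the lower bound is achieved by MT-GQLRTs. Moreover,*

$$\lim_{p\to\infty}A_p=\int_0^\infty\frac{e^{-x}\,dx}{1+2(\gamma-1)x},\tag{8}$$

*which is asymptotic to $(\log\gamma)/(2\gamma)$ as $\gamma\to\infty$. [Proved in Appendix C]*

To see the mechanism, split the output noise $\mathbf a^H\mathbf W$ into its conditional mean $m$ given $\mathbf Y$ and a remainder. For large $p$, these are approximately independent Gaussians with variances $\gamma-1$ and $1$. The score detector in effect subtracts $m$. An MT-function can only favor the snapshots in which $m$ happens to be small, and these form a fraction of order $1/\gamma$. The useful snapshots are thus those in which the impulses cancel at the beamformer output.

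### C. Heavy-tailed noise

We say that the noise has *tail index* $\nu$ if $P(|W_1|>x)\asymp x^{-\nu}$ as $x\to\infty$.

**Theorem 3** (Polynomial loss). *Assume A-1, A-2 and tail index $\nu\in(0,2)$, and put $\kappa=\min\{1,2/\nu-1\}$. As $p\to\infty$,*

$$F_p\asymp p^{-\kappa},\qquad A_p\asymp p^{-\kappa}\log p,\tag{9}$$

*with constants depending only on $f$. The order of $F_p$ is achieved by MT-GQLRTs. [Proved in Appendix D]*

For $\nu\ge1$, the optimal order is reached with $L_0$. For $\nu<1$, our construction listens essentially to one sensor, and keeps a snapshot when that sensor agrees with the median of the others.

## IV. Bayesian Extension

Consider the hypotheses $H_k:\mathbf X_n=s_k\mathbf a+\mathbf W_n$, $k=0,1$, with known amplitudes and positive priors. The two signals are collinear, as in the simulations of [1]. By circular symmetry we may take $s_1-s_0$ to be positive, and we set $s_1-s_0=\theta/\sqrt N$.

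The Bayesian MT-GQLRT thresholds the $u$-weighted average of $\operatorname{Re}L_u(\mathbf X_n)$. For any $L$, define

$$\mathcal E_{\rm c}(u,L)=\frac{(\mathrm Eu)^2}{2\,\mathrm E[u^2(\operatorname{Re}L(\mathbf W)-\eta)^2]},\qquad\eta=\frac{\mathrm E[u\operatorname{Re}L(\mathbf W)]}{\mathrm Eu}.\tag{10}$$

The two limiting normal laws of the statistic are $\theta\sqrt{2\mathcal E_{\rm c}}$ standard deviations apart. Hence $\mathcal E_{\rm c}$ determines the limiting Bayes risk at the best threshold. The GQLRT has efficacy $1/\gamma$, and the score test $\sum_n\operatorname{Re}\xi(\mathbf X_n-s_0\mathbf a)$ has efficacy one. Put $B_p\triangleq\sup_{u,L}\mathcal E_{\rm c}(u,L)$.

**Theorem 4** (Classification). *Assume A-1 and A-2. If $\gamma<\infty$, then*

$$\lim_{p\to\infty}B_p=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty\frac{e^{-x^2/2}\,dx}{1+(\gamma-1)x^2},\tag{11}$$

*which is asymptotic to $\sqrt{\pi/(2\gamma)}$ as $\gamma\to\infty$. If the tail index is $\nu\in(0,2)$, then $B_p\asymp p^{-\kappa/2}$. Both statements remain true when the supremum is restricted to MT-GQLRTs. [Proved in Appendix E]*

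Unlike the detection bounds, Theorem 4 does not extend to thresholds that depend on the $\mathbf Y_n$. The statistic is linear, so such a threshold can subtract $m$.

## V. Examples

### A. Independent impulsive noise

Let each sensor have the law $(1-\epsilon)\mathcal{CN}(0,1)+\epsilon\,\mathcal{CN}(0,r^2)$, before normalization. As $r\to\infty$, the Fisher information $\mathrm E|g|^2$ tends to $1-\epsilon$, by convexity and Fatou's lemma. Hence $\gamma\sim\epsilon(1-\epsilon)r^2$. The large-array detection efficiency has order $r^{-4}$ for the GQLRT and $r^{-2}$ for the best signal-blind MT-GQLRT. So no signal-blind transform keeps the loss bounded as the impulses grow.

The classification example of [1] uses spherical $t$-noise with $0.2$ degrees of freedom. Keep the same marginals but make the sensors independent. Then every signal-blind MT-GQLRT needs at least order $\sqrt p$ times as many snapshots as the score test for classification, and order $p$ times as many for detection.

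### B. Compound-Gaussian noise

The inability to subtract also limits the detector in the spherical model of [1].

**Proposition 1.** *Let $p\ge6$ and $\mathbf W=\sqrt V\mathbf G$, where $V>0$ is independent of $\mathbf G\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. Suppose that $\Theta\triangleq\sup_{v>0}v^{-2}P(V\le v)$ is finite.*

*1) We have $F_p\le128\,\Theta$. For a suitable $\omega$, the MT-GQLRT with $u=e^{-\|\mathbf Y\|^2/\omega^2}$ has efficacy at least $c\,\Theta$, where $c>0$ is absolute.*

*2) If $\mathrm E[V^{-2}]<\infty$, the adaptive signal-blind detector that thresholds*

$$\Big(\sum_n\|\mathbf Y_n\|^{-4}\Big)^{-1/2}\sum_n\|\mathbf Y_n\|^{-4}\Big(|\mathbf a^H\mathbf X_n|^2-\frac{\|\mathbf Y_n\|^2}{p-3}\Big)\tag{12}$$

*has efficacy $c_p\mathrm E[V^{-2}]$, where $c_p>0$ depends only on $p$. [Proved in Appendix F]*

Here the Gaussian family of [1] is within an absolute constant of the best fixed signal-blind MT-function. However, consider $K$-distributed noise, for which $V$ is Gamma with unit scale and shape $\lambda\in(2,3]$. Then $\Theta\le1$, while $\mathrm E[V^{-2}]=1/((\lambda-1)(\lambda-2))$. As $\lambda\downarrow2$, the training-free test (12) beats every fixed signal-blind MT-function by an unbounded factor. Inverse-norm weights were used earlier for location testing in [11].

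## VI. Conclusion

We found the order of the best weak-signal efficiency of signal-blind measure transformation for large arrays with smooth i.i.d. sensor noise. Under finite variance, the limits for classification and for adaptive detection are exact. To improve on the detection bounds, a test must leave the class (6), for example by processing the sensors nonlinearly or by using weights that depend on the signal component.

## Appendix

We write $Z=\mathbf a^H\mathbf W$, $\xi=\xi(\mathbf W)$ and $s\cdot t=\operatorname{Re}(\bar st)$. For a beamformer $L$, put $z=L(\mathbf W)$ and $m=\mathrm E[z\mid\mathbf Y]$. Since $z=Z+L(\mathbf Y)$, the difference $z-m$ does not depend on $L$. Unless stated otherwise, the positive constants $c,C$ depend only on $f$. A sequence is *negligible* if it is $O(p^{-r})$ for every $r$.

### A. Auxiliary lemmas

**Lemma 1.** *Assume A-1 to A-3, and let $p$ be sufficiently large.*

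*1) Almost surely, $\mathrm E[|Z|^6\mid\mathbf Y]<\infty$, and the conditional variances of $|z|^2$ and $\operatorname{Re}z$ are at least $c$ for every $L$.*

*2) There is a set $\mathcal G$ of values of $\mathbf Y$, invariant under permutations and under $\mathbf Y\mapsto-\mathbf Y$, such that $P(\mathbf Y\notin\mathcal G)$ is negligible. Uniformly on $\mathcal G$, the conditional moments of $z-m$ of order at most six converge to those of $\mathcal{CN}(0,1)$ as $p\to\infty$.*

*3) $z-m-\xi\to0$ in probability.*

*Proof.* Put $\Lambda(s)=\prod_if(W_i+s/\sqrt p)/f(W_i)$. The conditional law of $Z$ given $\mathbf Y$, translated by the realized value $-Z$, has density $\Lambda/\int\Lambda$.

By A-2, there is a $K$ such that both $h=\log f$ and $h=\log\Lambda$ satisfy

$$|h(s+t)-h(s)-\nabla h(s)\cdot t|\le K|t|^2.\tag{13}$$

Exponentiating and integrating over $t$ gives

$$\sup f\le C,\qquad\sup\Lambda\le C\!\int\!\Lambda,\qquad\sup\Lambda^{1/2}\le C\!\int\!\Lambda^{1/2}.\tag{14}$$

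The same argument applies along each horizontal line. Hence $|z|^2$ and $\operatorname{Re}z$ have conditional densities bounded by $C$, which gives the variance bounds. Integrating over $s$ instead gives $\mathrm Ee^{-2g(W_1)\cdot t}\le e^{K|t|^2}$. So $\xi$ is sub-Gaussian, uniformly in $p$.

By this fact, (2) and Hoeffding's inequality, two bounds hold outside an event of negligible probability. First, $|\xi|\le p^{1/20}$. Second, $p^{-1}\sum_i\nabla^2\log f(W_i)$ is within $p^{-1/4}$ of $-2\mathbf I_2$. Taylor's theorem then gives

$$\log\Lambda(s)=|\xi|^2-|s+\xi|^2+O(p^{-1/20}),\qquad|s|\le p^{1/10}.\tag{15}$$

For larger $s$, consider the continuous radial function $\rho(t)=\int\sqrt{f(x+t)f(x)}\,dx$. It is less than one for $t\ne0$. Near zero, Fatou's lemma gives $1-\rho(t)\ge c|t|^2$. At infinity, $\rho(t)\le2P(|W_1|\ge|t|/2)^{1/2}=O(|t|^{-\delta/2})$. Thus $\rho(t)\le(1+|t|^2)^{-c}$, and

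$$\mathrm E\Lambda^{1/2}(s)\le(1+|s|^2/p)^{-cp}.$$

It follows that $\mathrm E\int(1+|s|^6)\Lambda^{1/2}\le C$ for large $p$. With (14), this completes part 1.

It also follows that $\epsilon_p=\mathrm E\int_{|s|>p^{1/10}}|s|^6\Lambda^{1/2}$ is negligible. By Markov's inequality, outside an event of probability $O(\epsilon_p^{1/3})$, this last integral is at most $\epsilon_p^{2/3}$ and $\int\Lambda^{1/2}\le\epsilon_p^{-1/3}$. Then (14) gives $\int_{|s|>p^{1/10}}|s|^6\Lambda\le C\epsilon_p^{1/3}$. Together with (15), this shows that

$$\int(1+|t|^6)\left|e^{-|\xi|^2}\Lambda(t-\xi)-e^{-|t|^2}\right|dt\to0,$$

uniformly outside an event of negligible probability.

Part 3 follows, and so does the convergence of the central moments, with a deterministic error bound tending to zero. Let $\mathcal G$ be the set of all values of $\mathbf Y$ at which this error bound holds. It has the stated invariances. $\square$

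We record three consequences. The Gram matrices of the polynomials in $z-m$ of degree at most two converge to a non-singular limit. Therefore, uniformly over $\mathcal G$, $L$ and $\eta$,

$$\begin{aligned}\mathrm E[(|z|^2-\eta)^2\mid\mathbf Y]&\sim1+2|m|^2+(1+|m|^2-\eta)^2,\\ \operatorname{var}(|z|^2\mid\mathbf Y)&\sim1+2|m|^2,\\ 2\,\mathrm E[(\operatorname{Re}z)^2\mid\mathbf Y]&\sim1+2(\operatorname{Re}m)^2.\end{aligned}\tag{16}$$

Next, Jensen's inequality and the bound $1+|m|^2\le2(1+|z|^2)(1+|z-m|^2)$ give, on $\mathcal G$,

$$\mathrm E[(1+|z|^2)^{-j}\mid\mathbf Y]\asymp(1+|m|^2)^{-j},\qquad j=1,2,3.\tag{17}$$

The same holds for the real parts. Finally, the Cauchy–Schwarz inequality gives

$$\mathcal E(u,L)\le\mathrm E\frac1{\mathrm E[(|z|^2-\eta)^2\mid\mathbf Y]},\qquad\mathcal E_{\rm c}(u,L)\le\mathrm E\frac1{2\,\mathrm E[(\operatorname{Re}z-\eta)^2\mid\mathbf Y]}.\tag{18}$$

By Lemma 1, the complement of $\mathcal G$ contributes negligibly to (18) and to $A_p$.

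**Lemma 2.** *Assume A-1, A-2 and $\gamma<\infty$. Let $h(x)=\int e^{i\tau\cdot x}d\mu(\tau)$ for a finite complex measure $\mu$. Then*

$$\limsup_{p\to\infty}\sup_L|\mathrm Eh(m)|\le\int e^{-(\gamma-1)|\tau|^2/4}\,d|\mu|(\tau).\tag{19}$$

*For $L=L_0$, $m$ converges in distribution to $\mathcal{CN}(0,\gamma-1)$.*

*Proof.* By part 3 of Lemma 1, we may replace $m$ by $z-\xi$, uniformly in $L$. The last assertion is then the central limit theorem together with (2).

By the reverse Fatou lemma, it suffices to prove (19) for $h(x)=e^{i\tau\cdot x}$. Put $\chi(x,y)=\mathrm Ee^{i(x\cdot W_1+y\cdot g(W_1))}$. Then

$$|\mathrm Ee^{i\tau\cdot(z-\xi)}|=\prod_j|\chi(x_j,y)|,\qquad x_j=\tau w_j,\quad y=-\tau/\sqrt p,\quad\sum_jx_j=\tau\sqrt p.$$

We need only consider sequences of beamformers along which this product is bounded away from zero. We have $|\chi(x,y)-\chi(x,0)|\le|y|\to0$. Also, $|\chi(x,0)|<1$ for $x\neq0$, and $\chi(x,0)$ vanishes at infinity. So $\max_j|x_j|$ is bounded, and for each $r>0$ only boundedly many $x_j$ have $|x_j|>r$. The remaining $p-O(1)$ values therefore have average $(\tau+o(1))/\sqrt p$.

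Let $q(x,y)=\operatorname{var}(x\cdot W_1+y\cdot g(W_1))$, and fix $0<\epsilon<1/2$. For sufficiently small $r$ and $|x|,|y|\le r$,

$$1-|\chi(x,y)|^2\ge q(x,y)-\epsilon(|x|^2+|y|^2).$$

The right side is convex in $x$, since $q(x,0)=\gamma|x|^2/2$. Jensen's inequality over the remaining indices gives

$$\sum_j(1-|\chi(x_j,y)|^2)\ge q(\tau,-\tau)-2\epsilon|\tau|^2-o(1).$$

By (2), $q(\tau,-\tau)=(\gamma-1)|\tau|^2/2$. Now use $|\chi|\le e^{-(1-|\chi|^2)/2}$ and let $\epsilon\to0$. $\square$

**Lemma 3.** *Assume A-1, A-2 and tail index $\nu\in(0,2)$. For every $L$, the densities of $z$ and $\operatorname{Re}z$ are at most $Cp^{-\kappa}$ and $Cp^{-\kappa/2}$, respectively. Take $L=L_0$ if $\nu\ge1$, and $L(\mathbf x)=\sqrt p\,x_1$ if $\nu<1$. Then, for large $p$,*

$$P(|z|\le r)\ge cr^2p^{-\kappa}\quad(1\le r\le p^{\kappa/2}),\qquad P(|\operatorname{Re}z|\le1)\ge cp^{-\kappa/2}.\tag{20}$$

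*Proof.* Let $\chi$ be the characteristic function of $W_1$. For small $\tau$, circular symmetry gives $1-\chi(\tau)\ge cP(|W_1|>1/|\tau|)\ge c|\tau|^\nu$. Moreover, $|\chi(\tau)|<1$ for $\tau\ne0$, and $|\chi(\tau)|\le\|\nabla f\|_1/|\tau|$. Hence $|\chi(\tau)|\le(1+|\tau|^\nu)^{-c_0}$ for some $c_0>0$.

Put $H=(\sum_i|w_i|^\nu)^{1/\nu}$. Since $\sum_i|w_i|\ge\sqrt p$, we have $H\ge p^{\kappa/2}$. Fix $k>2/(c_0\nu)$. If $|w_i|^\nu\ge H^\nu/k$ for some $i$, that summand alone gives both density bounds, because $W_1$ and $\operatorname{Re}W_1$ have bounded densities. Otherwise, the inequality $1+x\ge(1+y)^{x/y}$ for $0\le x\le y$ gives

$$\prod_i|\chi(\tau w_i)|\le(1+|\tau H|^\nu/k)^{-c_0k}.$$

Fourier inversion in two dimensions and in one gives the density bounds.

For $\nu<1$, (20) holds because $f$ is continuous and positive. For $\nu\ge1$, write $z=z'-z''+z'''$. Here $z'$ and $-z''$ are the contributions of two disjoint sets of $\lfloor p/2\rfloor$ sensors, and $z'''$ is the contribution of the remaining sensor, if any. By symmetry, $z'$ and $z''$ are i.i.d.

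Truncating the $W_i$ at $xp^{1/\nu}$ and applying Chebyshev's inequality gives $P(|z'|>xp^{\kappa/2})\le Cx^{-\nu}$. So half the mass of $z'$ lies in $O(p^\kappa/r^2)$ disjoint squares of diameter $r/2$. By Cauchy–Schwarz, $z'$ and $z''$ fall in the same square with probability at least $cr^2p^{-\kappa}$. Independently, $|z'''|\le1/2$ with probability tending to one. The argument for the real part uses intervals in place of squares. $\square$

**Lemma 4.** *Let $L=L_0$ and $u=1_{\mathcal G}h(m)$, where $h\ge0$ is bounded and even and $\mathrm Eu>0$. If the expectations in (4), or in (10), are finite, then the corresponding ratio is a limit of efficacies of signal-blind MT-GQLRTs.*

*Proof.* The function $u_R=u\,1\{\|\mathbf Y\|+|m|\le R\}$ satisfies Definition 1 for large $R$. It is even, so $\boldsymbol\mu=\mathbf 0$. It is permutation invariant, so $\mathbf a$ is an eigenvector of $\boldsymbol\Sigma$. Thus $L_{u_R}=L_0$. Let $R\to\infty$ and use dominated convergence. $\square$

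### B. Proof of Theorem 1

Here $p$ is fixed, and constants may also depend on $p$, $\theta$ and the law of $S'_n$.

*Step 1: Uniform control of most snapshots.* Put $v(\mathbf y,b)=\operatorname{var}(|Z+b|^2\mid\mathbf Y=\mathbf y)$, and let $U$ be the conditionally standardized version of $|Z+b|^2$. For almost every $\mathbf y$, the centered versions of $|Z|^2$, $\operatorname{Re}Z$ and $\operatorname{Im}Z$ span a three-dimensional space. Its non-zero elements have continuous laws and finite third moments. By compactness of its unit sphere, the following conditional bounds hold for all $b$:

$$\mathrm E|U|^3\le M,\qquad1+\mathrm E|Z+b|^2\le Mv(\mathbf y,b),\qquad\sup_xP(|U-x|\le r)\le\omega(r).\tag{21}$$

Here $M<\infty$ and $\omega(r)\to0$ as $r\to0$, and both depend on $\mathbf y$. By Egorov's theorem, one pair $(M,\omega)$ works on a set $\mathcal K$ of probability arbitrarily close to one.

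*Step 2: Removing the signal from the other snapshots.* The likelihood ratio of one snapshot is $\ell=\mathrm E_S\Lambda(-S)$. Since $S$ has mean zero and $|S|\le C\sigma_N$, Taylor's theorem and A-2 give $|\ell-1|\le C\sigma_N^2e^{C|\xi|}$.

Modify $H_1$ by deleting the signal whenever $\mathbf Y_n\notin\mathcal K$. The squared Hellinger distance between the original and modified laws of the whole sequence is at most

$$N\,\mathrm E[1_{\mathcal K^c}(\ell-1)^2]\le C\,\mathrm E[1_{\mathcal K^c}e^{C|\xi|}].$$

This tends to zero as $P(\mathcal K)\to1$, uniformly in $N$. It therefore suffices to bound the power under the modified alternative.

*Step 3: The shift of the statistic.* Condition on the training data, on all the $\mathbf Y_n$, and on the snapshots outside $\mathcal K$. These have the same law under both hypotheses. Absorb the terms of (6) outside $\mathcal K$ into $t$. If all the other weights vanish, conditional power equals conditional size.

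Otherwise, put $v_n=v(\mathbf Y_n,L(\mathbf Y_n))$ and $c_n=\varphi_n\sqrt{v_n}$, and rescale so that $\sum c_n^2=1$. After centering, the statistic is $T=\sum c_nU_n$ under $H_0$. Under the modified alternative it is $T+\Delta$, where

$$\Delta=\sum_n\varphi_n\big(|S_n|^2+2S_n\cdot L(\mathbf W_n)\big).$$

By (21), the conditional variance of $\Delta$ is at most $CM\sigma_N^2\to0$.

Fix $\epsilon>0$, and put $I=\{n:|c_n|\le\epsilon\}$ and $\varrho^2=\sum_Ic_n^2$. Since $\sum_{n\notin I}|c_n|\le1/\epsilon$, the conditional mean of $\Delta$ is at most

$$\varrho\,\theta\Big(\frac1N\sum_{n=1}^Nv_n^{-1}\Big)^{1/2}+\frac{\sigma_N^2\sqrt M}\epsilon.$$

The functions $\mathbf y\mapsto v(\mathbf y,L(\mathbf y))$ are quadratic in the coefficients of $L$, so they lie in a finite-dimensional space. They are bounded below by Lemma 1. Their reciprocals thus form a bounded VC-subgraph class, which obeys a uniform law of large numbers [12, Secs. 2.4 and 2.6]. Hence $N^{-1}\sum v_n^{-1}\le A_p+o_P(1)$, even for random $L$. For any $D>\theta\sqrt{A_p}$, we conclude that

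$$P(\Delta\le\varrho D+\epsilon)\to1.\tag{22}$$

*Step 4: From shift to power.* Let $\beta_D(x)=Q(Q^{-1}(x)-D)$. This function is continuous, increasing and concave on $[0,1]$, and $\beta_D(x)\ge x$. We claim that, conditionally,

$$P(T+\varrho D+\epsilon>t)\le\beta_D\big(P(T>t)\big)+o_\epsilon(1),\tag{23}$$

where the last term tends to zero with $\epsilon$, uniformly in $N$, the weights and $t$.

If $\varrho>\sqrt\epsilon$, the Berry–Esseen theorem shows that $\varrho^{-1}\sum_Ic_nU_n$ is within $CM\sqrt\epsilon$ of a standard normal variable in Kolmogorov distance. On this scale, the shift is at most $D+\sqrt\epsilon$. Conditioning on the terms outside $I$ and using Jensen's inequality gives (23).

If $\varrho\le\sqrt\epsilon$, the shift is at most $r=D\sqrt\epsilon+\epsilon$. Moreover,

$$\sup_xP(|T-x|\le r)\le\max\{\omega(\sqrt r),\;r+CM\sqrt r\}.$$

The first bound follows from (21) if some $|c_n|>\sqrt r$, and the second follows from Berry–Esseen otherwise. This proves (23).

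Now average (23), using (22) and concavity. Let $N\to\infty$, then $\epsilon\to0$, then $D\downarrow\theta\sqrt{A_p}$. This proves the upper bound.

*Step 5: Attainment.* Fix $L$, and take $u=1_{\mathcal K}/\operatorname{var}(|z|^2\mid\mathbf Y)$. Thresholding

$$\sum_nu(\mathbf Y_n)\Big(|L(\mathbf X_n)|^2-\mathrm E[|L(\mathbf W_n)|^2\mid\mathbf Y_n]\Big)$$

gives a test of the form (6). Under $H_0$, its terms have mean zero and variance $\mathrm Eu$. By (21), the signal adds $\theta\sqrt N\,\mathrm Eu+o_P(\sqrt N)$. The efficacy is therefore $\mathrm Eu$, which can be made arbitrarily close to $A_p$. $\square$

### C. Proof of Theorem 2

By (16), $A_p=\sup_L\mathrm E(1+2|m|^2)^{-1}+o(1)$. The function

$$(1+2|x|^2)^{-1}=\int_0^\infty e^{-s}e^{-2s|x|^2}ds$$

is the Fourier transform of a probability measure. For this function, the right side of (19) is its expectation under $\mathcal{CN}(0,\gamma-1)$, and $L_0$ attains this value in the limit. This proves (8).

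For the upper bound in (7), put $h_\eta(x)=[1+2|x|^2+(1+|x|^2-\eta)^2]^{-1}$. By (16) and (18),

$$F_p\le\sup_{L,\,\eta\ge0}\mathrm Eh_\eta(m)+o(1).$$

Each $h_\eta$ is smooth with integrable derivatives, and $\int h_\eta\le\pi^2$. Its Fourier measure therefore has an integrable density of modulus at most $1/4$. For $\gamma>1$, Lemma 2 gives $\limsup_p\sup_L\mathrm Eh_\eta(m)\le\pi/(\gamma-1)$.

The map $\eta\mapsto h_\eta$ is continuous in the supremum norm and tends to zero as $\eta\to\infty$. A finite net thus makes this bound uniform in $\eta$. Since also $h_\eta\le1$,

$$\limsup_pF_p\le\min\{1,\pi/(\gamma-1)\}\le5/\gamma.$$

For the lower bound, take $L=L_0$ and $u=1_{\mathcal G}e^{-|m|^2}$. By Lemma 2, $|m|^2$ is asymptotically exponential with mean $k=\gamma-1$. Put $k_j=k/(1+jk)$. Then $\mathrm Eu\to1/(1+k)$ and $\eta\to1+k_1$, and (16) gives

$$\mathcal E(u,L_0)\to\frac{1+2k}{(1+k)^2\,[1+2k_2+k_2^2+(k_1-k_2)^2]}.$$

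Both $k_2$ and $k_1-k_2$ lie in $[0,1/2]$, so the limit is at least $2/(5\gamma)$. Lemma 4 completes the proof. $\square$

### D. Proof of Theorem 3

*The order of $A_p$.* By (16) and (17), $A_p\asymp\sup_L\mathrm E(1+|z|^2)^{-1}$ up to negligible terms. Also,

$$\mathrm E(1+|z|^2)^{-1}=\int_0^\infty\frac{P(|z|^2\le x)}{(1+x)^2}\,dx.$$

Lemma 3 bounds the numerator by $\min\{1,Cxp^{-\kappa}\}$ for every $L$. For the beamformer in (20), the numerator is at least $cxp^{-\kappa}$ on $[1,p^\kappa]$. Hence $A_p\asymp p^{-\kappa}\log p$.

*Upper bound on $F_p$.* Put $D=|z|^2-\eta$. Lemma 1 gives $\mathrm E[D^2\mid\mathbf Y]\ge c$. By (18) and Jensen's inequality,

$$\mathcal E(u,L)\le C\,\mathrm E\frac1{1+\mathrm E[D^2\mid\mathbf Y]}\le C\,\mathrm E\frac1{1+D^2}.\tag{24}$$

The density of $D$ is at most $Cp^{-\kappa}$ by Lemma 3, so $F_p\le Cp^{-\kappa}$.

*Attainment for $\nu\ge1$.* Take $L=L_0$ and $u=1_{\mathcal G}(1+|m|^2)^{-3}$. By (17) and Lemma 3,

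$$\mathrm Eu\ge cp^{-\kappa},\qquad\mathrm E[u|z|^2]\le C\,\mathrm E(1+|z|^2)^{-2}\le Cp^{-\kappa}.$$

Thus $\eta\le C$. By (16), the denominator in (4) is at most $C\,\mathrm Eu$. So $\mathcal E(u,L_0)\ge cp^{-\kappa}$, and Lemma 4 applies.

*Attainment for $\nu<1$.* Take $z=\sqrt p\,W_1$. Let $\hat z$ be $\sqrt p$ times the median of $W_2,\dots,W_p$, computed separately for the real and imaginary parts. Then $z-\hat z$ is an odd function of $\mathbf Y$, and $\hat z$ is independent of $z$.

Let $\Phi$ be the distribution function of $\operatorname{Re}W_1$. Positivity of $f$ and the tail bound give $4\Phi(x)(1-\Phi(x))\le(1+x^2)^{-c}$. The binomial Chernoff bound then yields

$$P(|\operatorname{Re}\hat z|>x)\le2(1+x^2/p)^{-c(p-1)/2}.$$

The imaginary part obeys the same bound, so $\mathrm E|\hat z|^8\le C$ for large $p$.

Let $u=1\{|z-\hat z|\le1\}$. Conditioning on $\hat z$ gives $\mathrm Eu\ge c/p$ and $\mathrm E[u|z|^4]\le C/p$. Since $u^2=u$, the ratio (4) is at least $(\mathrm Eu)^2/\mathrm E[u|z|^4]\ge c/p$.

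It remains to realize this ratio with MT-GQLRTs. Fix $p$, let constants depend on it, and put $u_R=u\,1\{\|\mathbf Y\|\le R\}$. This function is even and satisfies Definition 1. The beamformer $L_{u_R}$ minimizes the transformed output power. Hence $L_{u_R}(\mathbf W)=z-\mathbf b_R^H\mathbf Y$, where $\mathbf b_R\perp\mathbf a$ solves

$$\mathrm E[u_R\mathbf Y\mathbf Y^H]\,\mathbf b_R=\mathrm E[u_R\mathbf Y\bar z].\tag{25}$$

For $q\ge1$, the tail bound gives $\mathrm E[u_R\|\mathbf Y\|^q]=O(R^{q-\nu})$. Since $\mathrm E[u|z|^8]<\infty$, Hölder's inequality shows that the right side of (25) is $O(R^{1-7\nu/8})$.

To bound the matrix from below, take a unit vector $\mathbf v\perp\mathbf a$. Some $j\ge2$ has $|v_j|\ge c$. Consider the event that $\epsilon R\le|W_j|\le R/2$ and $|W_i|\le1/(3\sqrt p)$ for all $i\neq j$. For a small fixed $\epsilon$ and large $R$, it has probability at least $cR^{-\nu}$. On this event, $u_R=1$ and $|\mathbf v^H\mathbf Y|\ge cR$. So the matrix in (25) is at least $cR^{2-\nu}$ on $\mathbf a^\perp$.

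It follows that $\|\mathbf b_R\|=O(R^{-1+\nu/8})$, and therefore

$$\mathrm E[u_R|\mathbf b_R^H\mathbf Y|^4]=O(R^{-\nu/2})\to0.\tag{26}$$

Thus $\mathcal E(u_R,L_{u_R})$ converges to the ratio found above. $\square$

### E. Proof of Theorem 4

Suppose that $\gamma<\infty$. Absorb $\eta$ into the offset of $L$. By (16) and (18), $B_p\le\sup_L\mathrm Eh(m)+o(1)$, where $h(x)=(1+2(\operatorname{Re}x)^2)^{-1}$. This $h$ is the Fourier transform of a probability measure, so Lemma 2 gives the upper bound in (11).

For $L=L_0$ and $u=1_{\mathcal G}h(m)$, symmetry gives $\eta=0$, and (16) gives $\mathcal E_{\rm c}=\mathrm Eh(m)+o(1)$. Lemmas 2 and 4 give the matching lower bound.

Now suppose that the tail index is $\nu<2$. The argument of (24), with $D=\operatorname{Re}z-\eta$, gives $B_p\le Cp^{-\kappa/2}$. For $\nu\ge1$, the function $u$ just used has $\mathcal E_{\rm c}\sim\mathrm Eu\ge cp^{-\kappa/2}$ by (16), (17) and (20), and Lemma 4 applies.

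For $\nu<1$, take $z$ and $\hat z$ as in Appendix D, and put

$$u=1\{|\operatorname{Re}(z-\hat z)|\le1,\ |z-\hat z|\le\sqrt p\}.$$

Conditioning on $\hat z$ gives $\mathrm Eu\ge cp^{-1/2}$ and $\mathrm E[u(\operatorname{Re}z)^2]\le Cp^{-1/2}$. The ratio (10) is thus at least $cp^{-1/2}$. This $u$ is even, dominates the indicator used in Appendix D, and satisfies $\mathrm E[u|z|^8]<\infty$. So the proof of (26) applies unchanged and realizes the ratio as a limit over MT-GQLRTs. $\square$

### F. Proof of Proposition 1

Given $(V,\mathbf Y)$, we have $z\sim\mathcal{CN}(b,V)$ with $b=L(\mathbf Y)$. Put $U=V+|b|^2$. Then

$$D\triangleq\mathrm E[(|z|^2-\eta)^2\mid V,\mathbf Y]\ge VU+(U-\eta)^2.$$

Considering $U\ge\eta/2$ and $U<\eta/2$ separately shows that $D\ge V\eta/8$ whenever $V\le2\eta$. Since $\mathrm E[uV]\le\eta\,\mathrm Eu$, Markov's inequality gives $\mathrm E[u1\{V\le2\eta\}]\ge\mathrm Eu/2$. Integration by parts gives $\mathrm E[V^{-1}1\{V\le x\}]\le2\Theta x$. By Cauchy–Schwarz,

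$$\mathcal E(u,L)\le4\,\mathrm E[D^{-1}1\{V\le2\eta\}]\le128\,\Theta.$$

Put $d=p-1\ge5$. Then $\|\mathbf Y\|^2=V\Gamma$, where $\Gamma\sim\mathrm{Gamma}(d,1)$ is independent of $(V,Z)$. Choose $v$ with $P(V\le v)\ge\Theta v^2/2$, and set $\omega^2=dv$. The Gaussian MT-function has $L_u=L_0$ by symmetry, and

$$e^{-V/v}\le\mathrm E[u\mid V]=\Big(1+\frac V{dv}\Big)^{-d}\le\Big(1+\frac V{5v}\Big)^{-5}.$$

With absolute constants, this gives $\mathrm Eu\ge c\,\Theta v^2$ and

$$\mathrm E[u(1+V/v)^2]\le C\,\mathrm E(1+V/v)^{-3}\le C\,\Theta v^2.$$

So $\eta\le Cv$, and the denominator in (4) is at most $C\,\Theta v^4$. This proves part 1.

For part 2, under $H_0$ the terms of the second sum in (12) have the form $V^{-1}\Gamma^{-2}(\zeta-\Gamma/(d-2))$, where $\zeta$ is an independent unit exponential variable. They have mean zero, because $\mathrm E\Gamma^{-2}=\mathrm E\Gamma^{-1}/(d-2)$. Since $d\ge5$, their variance is $s_p^2\,\mathrm E[V^{-2}]$, where $0<s_p<\infty$ depends only on $p$.

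Under $H_1$, the terms $|S_n|^2$ add $\theta\sqrt N\,\mathrm E[\Gamma^{-2}]\,\mathrm E[V^{-2}]+o_P(\sqrt N)$. The cross terms add $2\sigma_N\sum_n\|\mathbf Y_n\|^{-4}S'_n\cdot Z_n$. The summands here are centered and have a finite moment of order $4/3$. By the Marcinkiewicz–Zygmund strong law, their sum is $o(N^{3/4})$, so the cross terms add $o(\sqrt N)$.

Finally, $N^{-1}\sum_n\|\mathbf Y_n\|^{-4}$ converges to a positive constant. The efficacy is therefore $(\mathrm E[\Gamma^{-2}]/s_p)^2\,\mathrm E[V^{-2}]$. $\square$
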